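# A Fully Polynomial Monte Carlo Framework for Constrained Randomized Shortest Paths in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

The free energy of a randomized shortest-paths (RSP) problem is the logarithm of a path integral, so it can be estimated in any dimension by sampling the reference walk. This formula is lost when transition probabilities are constrained, as in the framework of Lebichot, Guex, Kivimäki and Saerens. This paper determines what remains tractable when the reference walk is a Brownian motion in $\mathbb R^d$.

First, it gives an algorithm, polynomial in both $d$ and $1/\varepsilon$, that computes the free energy, its gradient and an $\varepsilon$-optimal policy. The admissible drifts may form any convex set of bounded Euclidean radius, depending measurably on the state, and the temperature may be zero. Viscous Hamilton–Jacobi–Bellman equations whose Hamiltonian is Lipschitz for the *Euclidean* norm therefore escape the curse of dimensionality. Earlier polynomial bounds assume summable coordinatewise Lipschitz constants, which excludes even $|\nabla\phi|$.

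Second, it shows that the Markov structure is indispensable. When the cost depends on several points of the path, the complexity becomes $\exp\Theta(\log^2(1/\varepsilon)/\log\log(1/\varepsilon))$ in dimensions $d\le1/\varepsilon$.

## 1 Introduction

### 1.1 General introduction

A **randomized shortest-paths** problem asks for the distribution on paths that minimizes expected cost plus a temperature times the relative entropy to a reference walk [2, 3]. The solution is a Gibbs–Boltzmann distribution. The same fact underlies path-integral control [4] and linearly solvable decision processes [5]. It makes these models usable on state spaces too large to enumerate.

Lebichot et al. [1] fix the transition probabilities on a subset of nodes, and show that the resulting model contains Markov decision processes. They propose inequality constraints as further work. Both of their algorithms compute a quantity at every node.

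This raises the question studied here: *can the constrained problem still be solved by simulation, at a cost polynomial in the dimension and the inverse accuracy?* We work in continuous space, where constraining the transition probabilities means constraining the drift of a Brownian motion.

### 1.2 Why is the constrained problem hard to simulate?

With constraints, the Bellman equation is nonlinear in the gradient of the free energy. Several lines of work come close to this setting.

- Sparse sampling [6] and its entropy-regularized and multilevel successors [7, 8] avoid enumerating states. They treat the discount factor as fixed, and their bounds do not pass to continuous time. The recent studies [9, 10] also concern discounted problems in discrete time.
- For path-dependent optimal stopping, Goldberg and Chen [11] obtain a polynomial cost whose degree depends on the accuracy.
- Branching diffusions [12] handle polynomial nonlinearities under a smallness condition. Deep learning solvers [13] have no running-time guarantee.
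- **Multilevel Picard methods** are fully polynomial for nonlinearities that do not involve the gradient [14].

The closest result is that of Hutzenthaler, Jentzen and Kruse [15], extended to general diffusions in [16]. It allows gradient dependence provided that
$$|H(z)-H(z')|\le\sum_j L_j|z_j-z'_j|,\qquad \sum_jL_j=O(1).$$
For drifts in the unit ball, this sum is at least $d$. For the box $[-d^{-1/2},d^{-1/2}]^d$, it is at least $\sqrt d$. To our knowledge, no fully polynomial method was known under the Euclidean Lipschitz condition, which is the standard hypothesis for backward stochastic differential equations [17].

The obstacle is that the usual Monte Carlo estimator of a gradient has variance of order $d$. Each nested iteration pays this factor again.

### 1.3 Integrating delays and temperatures into value iteration

Three ingredients allow the factor $d$ to be paid only once.

The first is a **ladder of temperatures**. Iteration $l$ uses a soft Bellman operator, as in [1], at a temperature of order $2^{-l}$. This smooths the nonlinearity with dimension-free constants.

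The second is **symmetry**. Every iterate is exactly a gradient field. The transposed Jacobians in the chain rule can thus be replaced by directional derivatives, whose estimators have dimension-free variance. The identity is familiar from Hessian–vector products [18].

The third, and the main new idea, is a system of **delays**. An expensive correction is small, so it can be replaced by a forecast made earlier along the path. Only cheap corrections are evaluated late. After this replacement, the cost of using a correction depends on its size relative to the current one, and not on $d$.

The resulting nested expectations are evaluated by multilevel Monte Carlo [19, 20], as in [14, 21].

### 1.4 Contributions and organization of the paper

The contributions are:

- a fully polynomial algorithm for the free energy, its gradient and the policy, with no continuity in the state required of the constraints or running costs (Theorem 1);
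- matching superpolynomial bounds for path-dependent costs (Theorem 2).

Section 2 recalls the unconstrained model, and Section 3 introduces constraints and states the main theorem. Section 4 develops the algorithm. Section 5 treats path-dependent costs, and Section 6 concludes. The remaining proofs are in the appendix.

## 2 The standard framework in continuous space

### 2.1 Some background and notation

The **reference walk** is a Brownian motion $X$ in $\mathbb R^d$ on the time interval $[0,S]$. Expectation given $X_t=x$ is written $\mathbb E_{t,x}$. Vector norms are Euclidean, $\xi$ is a standard Gaussian vector, and $\mathrm JY$ is the Jacobian of a field $Y$. The letters $C$ and $c_0$ denote positive absolute constants, which may change between occurrences.

Let $P_\sigma f(x)=\mathbb Ef(x+\sqrt\sigma\xi)$. For a bounded Borel function $f:\mathbb R^d\to\mathbb R$,
$$\nabla P_\sigma f(x)=\frac{\mathbb E[f(x+\sqrt\sigma\xi)\,\xi]}{\sqrt\sigma},\qquad |\nabla P_\sigma f|\le\frac{\|f\|_\infty}{\sqrt\sigma},\qquad \|\nabla^2P_\sigma f\|_{\rm HS}\le\frac{\sqrt2\,\|f\|_\infty}{\sigma}.\tag{1}$$
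The bounds follow from Cauchy–Schwarz: $v\cdot\xi$ has variance $|v|^2$, and $\xi^{\mathsf T}B\xi$ has variance $2\|B\|_{\rm HS}^2$ for symmetric $B$. We also use the Gaussian Poincaré inequality
$$\mathbb E|Y(x+\sqrt\sigma\xi)-P_\sigma Y(x)|^2\le\sigma\sup\|\mathrm JY\|_{\rm HS}^2.\tag{2}$$

### 2.2 The standard path integral

A **policy** is a progressively measurable drift $u$. It induces a path distribution $\mathbb P^u$, under which $dX=u\,dt+dW$ for a Brownian motion $W$. Its relative entropy to the reference walk is $\frac12\mathbb E^u\int|u_s|^2ds$.

Suppose that the drift is unconstrained, the running cost is $c(s,x)$, the terminal cost is $g$, and the temperature is $T_0>0$. The minimum **free energy** is then [4]
$$-T_0\log\mathbb E_{t,x}\exp\Big[-\frac1{T_0}\Big(\int_t^Sc(s,X_s)\,ds+g(X_S)\Big)\Big].$$
This is a single expectation under the reference walk.

## 3 Randomized shortest paths with constrained drift

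### 3.1 The Bellman equation

Let $T_0\ge0$, and let $\mathcal U(t,x)$ be a nonempty compact convex subset of the unit ball. Let $c(t,x,u)$ be convex and continuous in $u$. The **constrained RSP problem** is
$$\text{minimize }\ \mathbb E^u_{t,x}\Big[\int_t^S\Big(c(s,X_s,u_s)+\frac{T_0}2|u_s|^2\Big)ds+g(X_S)\Big]\quad\text{subject to }u_s\in\mathcal U(s,X_s).\tag{3}$$

The constrained nodes of [1] correspond to a Borel set of states on which $\mathcal U=\{0\}$. Uncontrolled noise directions correspond to sets $\mathcal U$ lying in a subspace. Inequality constraints correspond, for instance, to boxes.

The **Hamiltonian** is
$$H(t,x,z)=\min_{u\in\mathcal U(t,x)}\Big\{c(t,x,u)+\frac{T_0}2|u|^2+u\cdot z\Big\}.\tag{4}$$
The free energy solves $\partial_t\phi+\frac12\Delta\phi+H(t,x,\nabla\phi)=0$ with $\phi(S,\cdot)=g$, in the integral form
$$\phi(t,x)=P_{S-t}g(x)+\int_t^S\mathbb E_{t,x}H\big(s,X_s,\nabla\phi(s,X_s)\big)\,ds.\tag{5}$$

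We make the following assumption.

**(A1)** The function $g$ is $1$-Lipschitz. The function $H$ is Borel, $1$-Lipschitz in $z$, and satisfies $|H(t,x,0)|\le1$.

Under (A1), equation (5) has a unique solution with bounded gradient. For the Hamiltonian (4), this solution is the value of (3) (Appendix A).

### 3.2 The soft Hamiltonians and the main result

For $T>0$, the **soft Hamiltonian** $H_T$ is obtained from (4) by raising the temperature to $T_0+T$. Its gradient in $z$ is the minimizing drift. The data are assumed measurable, and strong convexity gives the following property.

**(A2)** The function $H_T(t,x,z)$ is jointly Borel and differentiable in $z$, with
$$|H_T-H|\le T,\qquad|\nabla_zH_T|\le1,\qquad \nabla_zH_T\text{ is }(1/T)\text{-Lipschitz in }z.$$

A **step** of computation is one evaluation of $g$ or of $(H_T,\nabla_zH_T)$, one Gaussian or uniform draw in $\mathbb R^d$, or $O(d)$ elementary operations on real numbers.

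**Theorem 1.** *Assume (A1) and (A2). There are an absolute constant $C$ and a randomized algorithm with the following property. For all $d$, $S$, $t<S$, $x$ and $\varepsilon\in(0,1)$, the algorithm estimates $\phi(t,x)$ and $\nabla\phi(t,x)$ with root mean square error at most $\varepsilon$, in at most*
$$C\,d^4\,(e^S/\varepsilon)^C$$
*steps. For problem (3), it also yields a feedback policy, computable at each $(t,x)$ within the same bound, whose expected objective exceeds the optimum by at most $\varepsilon$.*

Four comments clarify the scope of the theorem.

**Scaling.** Suppose that drifts are bounded by $\kappa\ge1$, and that the bounds on $\operatorname{Lip}(g)$ and $|H(t,x,0)|$ are $R\ge1$. Applying the theorem to $\phi(t/\kappa^2,x/\kappa)/R$ gives the cost $Cd^4(Re^{\kappa^2S}/\varepsilon)^C$. In particular, $R$ may grow polynomially with $d$.

**Access to $H$ alone.** For concave $H$, such as (4),
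$$H_T(z)=\max_{|u|\le1}\{H(z+Tu)-T|u|^2/2\},$$
and the maximizer is $\nabla_zH_T(z)$. The ellipsoid method [22] computes these two quantities to accuracies $\eta T$ and $\eta$ from $\mathrm{poly}(d,\log(1/\eta))$ values of $H$. The estimation of $\phi$ and $\nabla\phi$ needs no more, so evaluations of $H$ suffice, at the expense of a larger power of $d$.

**Nonconcave Hamiltonians.** The estimates use only (A1) and (A2). Lasry–Lions regularization [23] provides a family satisfying (A2) for every $H$ satisfying (A1), although that family may be costly to evaluate.

**The exponential in $S$ is necessary.** Let $\mathcal U$ be the unit ball, $c=T_0=0$ and $d\ge4S$. For a uniformly random unit vector $w$, put
$$g_w(x)=-\min\{1,\ (w\cdot x-S/2)^+,\ (2\sqrt{Sd}-|x|)^+\}.$$
For large $S$, the constant drift $w$ shows that $\phi(0,0)\le-1/2$. At any fixed point, $g_w$ is nonzero with probability at most $e^{-S/32}$, by the spherical cap bound. Distinguishing $g_w$ from $0$ therefore takes $e^{\Omega(S)}$ evaluations.

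## 4 Solving constrained RSP problems by delayed soft value iteration

### 4.1 Defining the iteration

We first absorb the terminal cost into the Hamiltonian. Put
$$h(t,x,a)=H\big(t,x,a+\nabla P_{S-t}g(x)\big),$$
and define $h_T$ likewise. Then $|h(t,x,0)|\le2$, and the field $z=\nabla\phi-\nabla P_{S-t}g$ solves
$$z(t,x)=\nabla_x\int_t^S\mathbb E_{t,x}h\big(s,X_s,z(s,X_s)\big)\,ds.\tag{6}$$

Let $\lambda$ be the absolute constant fixed in Appendix B, and define
$$\delta_l(t)=2^{-l}e^{\lambda(S-t)}.$$
For $t<s$, set
$$\tau=s-t,\qquad\sigma_m=256^{-m}\tau,\qquad s_m=s-\sigma_m,\qquad\omega=1+(\lambda\tau)^{1/4}.$$
Thus $t=s_0<s_1<\dots<s$.

We construct fields $z_l$ and **corrections** $y_l=z_l-z_{l-1}$, starting from $z_{-1}=y_{-1}=0$. The **forecast** of correction $i$, made at time $s_m$, is
$$\hat y_{i,m}=\mathbb E[y_i(s,X_s)\mid X_{s_m}]=\big(P_{\sigma_m}y_i(s,\cdot)\big)(X_{s_m}).$$
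For $l\ge0$, the **delayed soft value iteration** is
$$A_l=\sum_{m=1}^l\hat y_{l-m,m},\qquad z_l(t,x)=\nabla_x\int_t^S\mathbb E_{t,x}\,h_{\delta_l(s)}(s,X_s,A_l)\,ds.\tag{7}$$

Without delays, $A_l$ would equal $z_{l-1}(s,X_s)$. In (7), the newest correction is forecast first and the oldest last. Every $y_l(t,\cdot)$ is a gradient field by construction.

**Lemma 1.** *For all $l\ge0$, $t<S$ and $x$, we have $|z_l-z|\le\delta_l(t)/3$ and $|y_l|\le\delta_l(t)$. Moreover, for all $\sigma>0$,*
$$\mathbb E\big|y_l(t,x+\sqrt\sigma\xi)-\big(P_\sigma y_l(t,\cdot)\big)(x)\big|\le\delta_l(t)\,(\lambda\sigma)^{1/4}.\tag{8}$$

The proof is in Appendix B. It remains to show that the corrections can be computed cheaply.

### 4.2 Counting the cost of nested expectations

Let $Q$ be a vector-valued function of some input, and let $M\ge0$ be a function of the same input. We say that $Q$ has **price $p$ at scale $M$** if, for every input and every $\eta\in(0,1]$, a randomized procedure returns $Q$ with root mean square error at most $\eta M$ in at most $p\eta^{-3}$ steps. The number $p\ge1$ does not depend on the input.

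**Lemma 2.**

*(a) Rescaling. Price $p$ at scale $M$ implies price $K^3p$ at scale $M/K$, for $K\ge1$. For a sum or a pair of quantities, scales add, and prices add up to an absolute factor.*

*(b) Composition. Suppose that $Q(a)$ is $\Lambda$-Lipschitz on a closed ball, where it has price $p$ at a scale $M$ independent of $a$. If $a^*$ lies in the ball and has price $p'$ at scale $M'$, then $Q(a^*)$ has price $C(p+p')$ at scale $M+\Lambda M'$.*

*(c) Averaging. Suppose that $U$ can be drawn in $O(1)$ steps, that $Q(U)$ has price $p$ at scale $M(U)$, and that $|Q(U)|\le M(U)$. Then $\mathbb EQ(U)$ has price $Cp$ at scale $(\mathbb EM(U)^2)^{1/2}$.*

The proof is in Appendix C. None of these constants depends on the dimension of $Q$. By (a), a bound $|Q|\le CM$ also suffices in (c).

### 4.3 Computing the corrections

Fix $l\ge1$ and $t<s$. Write $\delta=\delta_l(s)$ and $y_i=y_i(s,\cdot)$. For $a=(a',a'')\in\mathbb R^{2d}$ and $1\le m\le l$, define
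$$F(x,a)=h_\delta(s,x,a')-h_{2\delta}(s,x,a''),\qquad b_m=\big(P_{\sigma_m}y_{l-m},\ P_{\sigma_m}y_{l-m-1}\big).$$
Then $(A_l,A_{l-1})=\sum_{m=1}^lb_m(X_{s_m})$, and $|b_m|\le3\cdot2^m\delta$ by Lemma 1.

For $0\le m\le l$, introduce the partial expectations
$$G_m(x,a)=\mathbb E\Big[F\Big(X_s,\ a+\sum_{n=m+1}^lb_n(X_{s_n})\Big)\ \Big|\ X_{s_m}=x\Big].$$
The argument $a$ holds the forecasts already made. Subtracting consecutive instances of (7) gives
$$y_l(t,x)=\int_0^{S-t}\nabla_xG_0(x,0)\,d\tau.\tag{9}$$
For $l=0$, the same formula holds with $F(x,a)=h_\delta(s,x,0)$.

We normalize the derivatives by setting
$$M_m=\frac{2^m\delta\,\omega}{\sqrt{\sigma_m}},\qquad\Gamma_m=\Big(\frac{\nabla_xG_m}{M_m},\ \nabla_aG_m\Big).$$
Note that $M_m=32M_{m-1}$.

**Lemma 3.** *Each $G_m$ is continuously differentiable. On the ball $|a|\le6\cdot2^m\delta$, we have $|\Gamma_m|\le C$, and $\Gamma_m$ is $(C/\delta)$-Lipschitz in $a$.*

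The proof is in Appendix D. From now on, $\Gamma_m$ is considered only on this ball.

Let $X'=x+\sqrt{\sigma_{m-1}-\sigma_m}\,\xi$ and $a^+=a+b_m(X')$. If $a$ lies in the ball for stage $m-1$, then $a^+$ lies in the ball for stage $m$. Since $G_{m-1}(x,a)=\mathbb EG_m(X',a^+)$, the chain rule gives
$$\Gamma_{m-1}(x,a)=\mathbb E\Big(32\,\Gamma'+\frac{\mathrm Jb_m(X')^{\mathsf T}\Gamma''}{M_{m-1}},\ \ \Gamma''\Big),\qquad(\Gamma',\Gamma'')=\Gamma_m(X',a^+).\tag{10}$$

Because $y_i$ is a gradient field, the Jacobian of $P_\sigma y_i$ is symmetric. Hence
$$\mathrm J(P_\sigma y_i)(x)^{\mathsf T}v=\mathrm J(P_\sigma y_i)(x)\,v=\sigma^{-1/2}\,\mathbb E\big[y_i(x+\sqrt\sigma\xi)\,(\xi\cdot v)\big].\tag{11}$$
The weight $\xi\cdot v$ is a scalar with variance $|v|^2$, whatever the dimension.

**Lemma 4.** *For an absolute constant $K$, the correction $y_l(t,x)$ has price $p_l\le K(2K)^ld^4$ at scale $\delta_l(t)$.*

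*Proof.* We argue by induction on $l$, with the convention $p_{-1}=0$. Let $\gamma_m$ be a price of $\Gamma_m$ at scale $1$, uniform in $(t,s,x,a)$.

*The innermost stage.* The vector $\nabla P_\sigma g(x)$ is the mean of
$$\sigma^{-1/2}\big(g(x+\sqrt\sigma\xi)-g(x)\big)\,\xi,$$
whose second moment is at most $\mathbb E|\xi|^4\le3d^2$. Since $\delta\ge2^{-l}$, plain Monte Carlo gives it price $Cd^24^l$ at scale $\delta$. By (A2), the same bound holds for $F$ at scale $\delta$ and for $\nabla_aF$ at scale $1$.

We have $G_l=P_{\sigma_l}F(\cdot,a)$, with $|F|\le C2^l\delta$ on the ball. By (1) and Lemma 2(c), $\nabla_xG_l$ has price $Cd^24^l$ at scale $\sqrt d\,M_l$. Rescaling this component, and averaging $\nabla_aF$ for the other, gives
$$\gamma_l\le Cd^44^l.\tag{12}$$
This is the only place where $d$ enters.

*From stage $m$ to stage $m-1$.* Put $\pi_m=p_{l-m}+p_{l-m-1}$. We evaluate (10) in four operations.

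1. By averaging, $b_m$ has price $C\pi_m$ at scale $2^m\delta$. Thus $a^+$ has price $C8^m\pi_m$ at scale $\delta$.
2. By composition and Lemma 3, $\Gamma_m(X',a^+)$ has price $C(\gamma_m+8^m\pi_m)$ at scale $1$.
3. By (11), the linear map $v\mapsto\mathrm Jb_m(X')^{\mathsf T}v$ has norm at most $3M_m$. For $|v|\le C$, averaging in (11) gives it price $C\pi_m$ at scale $M_m$.
4. The integrand of (10) is therefore bounded by $C$. By composition, it has price $C(\gamma_m+8^m\pi_m)$ at scale $1$, and we average it over $X'$.

This proves
$$\gamma_{m-1}\le C(\gamma_m+8^m\pi_m).\tag{13}$$

*The time integral.* Draw $\tau=\xi_1^2/\lambda$, which has density $q(\tau)=\sqrt{\lambda/(2\pi\tau)}\,e^{-\lambda\tau/2}$. By (9), $y_l(t,x)$ is the mean of $\mathbf 1_{\tau<S-t}\nabla_xG_0(x,0)/q(\tau)$. Moreover,
$$M_0/q(\tau)=\sqrt{2\pi/\lambda}\;\delta_l(t)\,e^{-\lambda\tau/2}\,\omega\le C\delta_l(t).$$
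Averaging gives $p_l\le C\gamma_0$. With (12) and (13), this yields, for an absolute $K$,
$$p_l\le K^{l+1}d^4+\sum_{i=0}^{l-1}K^{l-i}p_i.$$
The numbers $n_l=p_l/(K^{l+1}d^4)$ thus satisfy $n_l\le1+\sum_{i<l}n_i$, so $n_l\le2^l$. ∎

### 4.4 The complete procedure

> **Algorithm 1.** Estimating $\nabla\phi(t,x)$ to accuracy $\varepsilon$.
>
> 1. Set $L=\lceil\log_2(2e^{\lambda S}/\varepsilon)\rceil$.
> 2. For $l=0,\dots,L$, estimate $y_l(t,x)$ from (9), with $\eta=2^{l-L}/(L+1)$.
>    - Obtain $\Gamma_0$ from the recursion (10), ending with direct simulation of $\Gamma_l$.
>    - Obtain the forecasts and the products (11) by recursive calls to earlier corrections.
>    - Evaluate the expectations with the estimator of Appendix C.
> 3. Estimate $\nabla P_{S-t}g(x)$ to accuracy $\varepsilon/3$ by plain Monte Carlo.
> 4. Return the sum of these estimates.

*Proof of Theorem 1: the estimates.* We have $\delta_L(t)\le\varepsilon/2$. The errors in line 2 total at most $\delta_L(t)$, and truncation contributes at most $\delta_L(t)/3$ by Lemma 1. With line 3, the error is at most $\varepsilon$. By Lemma 4, the number of steps is at most $d^4C^L\le Cd^4(e^S/\varepsilon)^C$.

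For the value, set $\varepsilon'=\varepsilon/(4+4S)$ and draw $s$ uniformly in $[t,S]$. Let $\hat Z$ estimate $\nabla\phi(s,X_s)$ to accuracy $\varepsilon'$. By (5), the variable
$$g(X_S)+(S-t)\,H_{\varepsilon'}(s,X_s,\hat Z)$$
estimates $\phi(t,x)$ with bias at most $2S\varepsilon'\le\varepsilon/2$. Its variance is at most $Ce^{CS}$, by (2) and the bound $|z|\le e^{\lambda S}$ of Appendix A. Averaging $Ce^{CS}\varepsilon^{-2}$ independent copies gives the required accuracy. ∎

### 4.5 Computing the policy

*Proof of Theorem 1: the policy.* Draw the random seed of Algorithm 1 once, for an accuracy $\varepsilon'$, and reuse it at every $(t,x)$. This defines a Borel field $\hat Z$. Take the admissible drift
$$u(t,x)=\nabla_zH_{\varepsilon'}\big(t,x,\hat Z(t,x)\big).$$
As $u$ is the soft minimizer at $\hat Z$,
$$c(t,x,u)+\tfrac{T_0}2|u|^2+u\cdot\nabla\phi-H(t,x,\nabla\phi)\le2|\hat Z-\nabla\phi|+\varepsilon'.\tag{14}$$

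By (A.1), the excess objective is the expected time integral of the left side under $\mathbb P^u$. For every seed, the density of $\mathbb P^u$ has second moment at most $e^S$. Apply Cauchy–Schwarz jointly in the seed and the reference path, which are independent. The expected excess is at most $(2e^{S/2}+1)S\varepsilon'$, so it suffices to take $\varepsilon'=\varepsilon/(3(1+S)e^{S/2})$. ∎

## 5 Costs depending on several points of the path

The unconstrained path integral accepts a cost depending on the whole path at no extra charge. The constrained problem behaves differently.

Take $S=1$, $X_0=0$, $c=T_0=0$, and the interval constraints
$$\mathcal U=[-d^{-1/2},d^{-1/2}]^d,\qquad H(z)=-\|z\|_1/\sqrt d.$$
Let the cost be $g(X_{1/k},X_{2/k},\dots,X_1)$, where $g:\mathbb R^{kd}\to[-1,1]$ is $1$-Lipschitz.

Define $\mathcal N(\varepsilon)$ as the least number of evaluations of $g$ with which an adaptive randomized algorithm can estimate the optimal value with root mean square error $\varepsilon$, for all such $g$ and all $k,d\le1/\varepsilon$.

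**Theorem 2.** *As $\varepsilon\to0$,*
$$\log\mathcal N(\varepsilon)=\Theta\!\left(\frac{\log^2(1/\varepsilon)}{\log\log(1/\varepsilon)}\right).$$
*In particular, no algorithm is polynomial in $k$, $d$ and $1/\varepsilon$.*

The problem becomes Markovian in $\mathbb R^{kd}$ if the state records the $k$ increments, with block $j$ moving only during period $j$. Theorem 1 therefore cannot extend to all degenerate diffusions either.

The lower bound (Appendix E) has the recursive shape of Bernstein and Vazirani's Fourier sampling problem [24]. It uses moment matching to hide an $\ell_1$ norm, an idea from nonparametric estimation [25]. The upper bound (Appendix F) is a nested simulation of the Picard scheme of [17, 26].

## 6 Conclusion

Constraints remove the path-integral formula, but for a Brownian reference walk with Markov costs they preserve polynomial tractability. This holds for equality and inequality constraints on bounded drifts, at every temperature. For path-dependent costs, the complexity is quasi-polynomial and no better.

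These are complexity results. The exponent of $1/\varepsilon$ in Theorem 1 is large, whereas [15] obtains an exponent close to $2$ under its stronger condition on the gradient dependence. No numerical experiments were carried out. Open directions include reducing this exponent, allowing general elliptic reference diffusions, and treating nonconcave Hamiltonians from their values alone.

## Appendix: Proofs of the remaining results

### A. The Bellman equation and the optimal value

Equip Borel fields with the norm $\sup_{t,x}|z(t,x)|/\delta_0(t)$. By (1), the right side of (6) is Lipschitz in this norm, with constant
$$\int_0^\infty e^{-\lambda\tau}\tau^{-1/2}d\tau=\sqrt{\pi/\lambda}.$$
For $\lambda\ge9\pi$, it is a contraction. It also preserves the unit ball, on which $|h|\le2+\delta_0(s)\le3\delta_0(s)$. Hence (6) has a unique bounded solution, and $|z(t,x)|\le\delta_0(t)$.

For $f$ bounded and Borel, or Lipschitz,
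$$f(X_s)=P_{s-t}f(X_t)+\int_t^s\nabla P_{s-r}f(X_r)\cdot dX_r.$$
Apply this to $g$ and to each function $H(s,\cdot,\nabla\phi(s,\cdot))$. The stochastic Fubini theorem and (5) give
$$g(X_S)+\int_t^SH(s,X_s,\nabla\phi)\,ds=\phi(t,X_t)+\int_t^S\nabla\phi\cdot dX_s.$$
Taking expectations under $\mathbb P^u$ shows that the objective of (3) equals
$$\phi(t,x)+\mathbb E^u_{t,x}\int_t^S\Big[c+\tfrac{T_0}2|u_s|^2+u_s\cdot\nabla\phi-H(s,X_s,\nabla\phi)\Big]ds.\tag{A.1}$$
The bracket is nonnegative by (4). It can be made arbitrarily small by using (14) with $\hat Z=\nabla\phi$. Thus $\phi$ is the optimal value.

### B. Convergence of the delayed iteration

We prove Lemma 1. For a vector field $Y$, define the norm
$$\|Y\|_*=\max\Big\{\sup_x|Y(x)|,\ \ \sup_{x,\sigma}\,(\lambda\sigma)^{-1/4}\,\mathbb E|Y(x+\sqrt\sigma\xi)-P_\sigma Y(x)|\Big\}.$$

**A smoothing estimate.** Suppose that scalar functions $f_s$ satisfy $|f_s|\le\delta_l(s)\,\omega$. We claim that
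$$\Big\|\int_t^S\nabla P_{s_1-t}f_s\,ds\Big\|_*\le C_1\lambda^{-1/2}\delta_l(t),\tag{B.1}$$
where $C_1$ is absolute and independent of $\lambda$.

Indeed, $s_1-t\ge\tau/2$. By (1) and (2), the mean deviation of $\nabla P_{s_1-t}f_s$ under Gaussian noise of variance $\sigma$ is at most
$$C\|f_s\|_\infty\tau^{-1/2}\min\{1,\sqrt{\sigma/\tau}\}\le C\|f_s\|_\infty\tau^{-1/2}(\sigma/\tau)^{1/4}.$$
The left side of (B.1) is consequently at most
$$C\delta_l(t)\int_0^\infty e^{-\lambda\tau}\big(1+(\lambda\tau)^{1/4}\big)\big(1+(\lambda\tau)^{-1/4}\big)\tau^{-1/2}d\tau.$$
Changing variables to $\lambda\tau$ proves the claim. We now fix $\lambda=\max\{9\pi,36C_1^2\}$.

**The induction.** We show that $\|(z_l-z)(t,\cdot)\|_*\le\delta_l(t)/3$ for all $l\ge-1$.

For $l=-1$, condition on $X_{s_1}$ in (6) and use $|h|\le3\delta_0(s)$. Then (B.1) gives $\|z(t,\cdot)\|_*\le\delta_0(t)/2\le\delta_{-1}(t)/3$.

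Suppose that the claim holds below $l$. Then $\|y_i\|_*\le\delta_i/3+\delta_{i-1}/3=\delta_i$ for $0\le i<l$. Write $\delta=\delta_l(s)$. Conditionally on any value of $X_{s_1}$,
$$\mathbb E|A_l-z_{l-1}(s,X_s)|\le\sum_{m=1}^l2^m\delta\,(\lambda\sigma_m)^{1/4}=\delta(\lambda\tau)^{1/4}\sum_{m=1}^l2^{-m}.$$
Under the same conditioning, (A2) and the induction hypothesis give
$$\mathbb E\big|h_\delta(s,X_s,A_l)-h(s,X_s,z(s,X_s))\big|\le\delta+\delta(\lambda\tau)^{1/4}+\tfrac23\delta\le2\delta\omega.$$
Subtract (6) from (7) and apply (B.1). This yields $\|z_l-z\|_*\le2C_1\lambda^{-1/2}\delta_l\le\delta_l/3$. It follows that $\|y_l\|_*\le\delta_l$, which includes (8).

Differentiation under the time integrals is justified throughout by the integrable bound $\tau^{-1/2}$ in (1). ∎

### C. The rules for prices

We prove Lemma 2. Part (a) is immediate. For (b), estimate $a^*$, project the estimate onto the ball, and evaluate $Q$ there with fresh randomness. The projection does not increase the error.

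For (c), put $\bar M=(\mathbb EM(U)^2)^{1/2}$ and $J=\lceil\log_2(2/\eta)\rceil$. For $0\le j\le J$, let $Q_j$ estimate $Q(U)$ with error $2^{-j}M(U)$, and set $Q_{-1}=0$. When computed at the same $U$, the difference $Q_j-Q_{j-1}$ has $L^2$ norm at most $3\cdot2^{-j}\bar M$.

Average $N_j=\lceil31\cdot2^{5(J-j)/2}\rceil$ independent copies of this difference, and sum over $j$, independently across levels. The bias is at most $2^{-J}\bar M$. The variance is at most
$$\sum_j\frac{9\cdot4^{-j}\bar M^2}{N_j}\le\frac9{31}\,4^{-J}\bar M^2\sum_{n\ge0}2^{-n/2}\le4^{-J}\bar M^2.$$
The error is therefore at most $\eta\bar M$. The number of steps is at most $C\sum_jN_j\,p\,8^j\le Cp\,8^J\le Cp\,\eta^{-3}$. ∎

### D. Bounds on the partial expectations

We prove Lemma 3. For $l=0$, it follows from (1) and $|F|\le3\delta$. Let $l\ge1$.

By (A1) and (A2), $|F(x,a)|\le|a'-a''|+3\delta$. For $m<l$, the two components of $\sum_{n>m}b_n(X_{s_n})$ differ by
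$$\hat y_{l-m-1,m+1}+\sum_{n=m+2}^l\big(\hat y_{l-n,n}-\hat y_{l-n,n-1}\big).$$
The first term has norm at most $2^{m+1}\delta$. By Jensen's inequality and (8), the term of index $n$ has conditional expected norm at most
$$\mathbb E|y_{l-n}(X_s)-\hat y_{l-n,n-1}|\le2^n\delta\,4^{-(n-1)}(\lambda\tau)^{1/4}.$$
These bounds sum to at most $2\delta\omega$. Therefore, for all $m\le l$,
$$|G_m(x,a)|\le\sqrt2\,|a|+C2^m\delta\omega.\tag{D.1}$$

Next, $|\nabla_aF|\le\sqrt2$, and $\nabla_aF$ is $(1/\delta)$-Lipschitz in $a$. Both properties pass to $G_m$.

For $m<l$,
$$G_m(\cdot,a)=P_{\sigma_m-\sigma_{m+1}}\big[G_{m+1}(\cdot,\,a+b_{m+1}(\cdot))\big],$$
while $G_l(\cdot,a)=P_{\sigma_l}F(\cdot,a)$. In both cases the smoothing variance is at least $\sigma_m/2$. The function being smoothed is $\sqrt2$-Lipschitz in $a$, and on the stated ball it is bounded by $C2^m\delta\omega$, by (D.1) or the bound on $F$.

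Formula (1) now gives $|\nabla_xG_m|\le CM_m$. It also shows that $\nabla_xG_m$ is Lipschitz in $a$, with constant $C/\sqrt{\sigma_m}\le CM_m/\delta$. Both partial gradients are continuous in $x$ by Gaussian smoothing, and uniformly Lipschitz in $a$. Hence $G_m$ is continuously differentiable. ∎

### E. The lower bound in Theorem 2

Let $k$ be large, $d=k^{3k}$ and $\tau=1/k$. We show that accuracy $k^{-11k}$ requires $k^{c_0k^2}$ evaluations. Choosing the largest $k$ with $k^{-11k}\ge\varepsilon$ then gives the lower bound.

**The random cost.** Consider a tree of depth $k$ in which the children of each node are indexed by $x\in\{\pm1\}^d$. Each node has a type $\beta\in\{0,1\}$, and the root type is uniform. Each internal node draws a vector $w$:

- for type $0$, uniformly from $\{\pm d^{-1/2}\}^d$;
- for type $1$, from $N(0,I/d)$.

Given $w$, its children have independent types $B(x)$ with means
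$$\bar B(x)=\psi(w\cdot x),\qquad\psi(r)=\tfrac12+\tfrac14\sin(\alpha r),$$
where $\alpha\le1$ is a small absolute constant. The sign vectors of the $k$ increments of a path select a leaf. Let $g_0$ be the type of that leaf.

**One period of control.** For a function $f$ of the sign vector of one increment, let $\mathcal E[f]=\inf_u\mathbb E^uf$. This operator commutes with adding constants and multiplying by nonnegative constants. Every Girsanov density $\rho$ over one period satisfies $\|\rho\|_2\le e^{\tau/2}$ and $\|\rho-1\|_2\le2\sqrt\tau$. Hence
$$|\mathcal E[f]-\mathcal E[f']|\le e^{\tau/2}\|f-f'\|_2,\tag{E.1}$$
and the factor improves to $2\sqrt\tau$ if $f$ and $f'$ have the same reference mean.

We first compare $B$ with $\bar B$. Stopping the control at time $\tau'=\tau(1-1/d)$ changes $\rho$ by at most $Cd^{-1/2}$ in $L^2$. Thus
$$|\mathcal E[B]-\mathcal E[\bar B]|\le Cd^{-1/2}+C\,\big\|\mathbb E[B-\bar B\mid X_{\tau'}]\big\|_2.$$
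Given $w$, the variables $B(x)-\bar B(x)$ are independent and centered. The square of the last norm, averaged over the types, is therefore at most the probability that two independent continuations from $\tau'$ end in the same orthant. That probability is
$$\big(1-\pi^{-1}\arccos(1-1/d)\big)^d\le e^{-c_0\sqrt d}.$$

By (E.1), $\mathcal E[\bar B]$ is $C$-Lipschitz in $w$. It is constant for type $0$ by symmetry, and has variance at most $C/d$ for type $1$ by (2). Writing $\mu_\beta$ for its mean under type $\beta$, we obtain
$$\|\mathcal E[B]-\mu_\beta\|_2\le Cd^{-1/2}.\tag{E.2}$$

For the linear function $w\cdot x$, each coordinate is optimized by a constant extreme drift. Therefore
$$\mathcal E[w\cdot x]=-\chi\|w\|_1,\qquad\chi=\mathbb P\big(|\xi_1|\le\sqrt{\tau/d}\big)\ge c_0\sqrt{\tau/d}.$$
The remainder $\bar B-\frac12-\frac\alpha4w\cdot x$ is odd in $x$, so it has mean zero. Its $L^2$ norm is at most $C\alpha^3|w|^3$. The improved form of (E.1) gives
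$$\mathcal E[\bar B]=\tfrac12-\tfrac\alpha4\chi\|w\|_1+O\big(\alpha^3|w|^3\sqrt\tau\big).$$
The mean of $\|w\|_1$ is $\sqrt d$ for type $0$ and $\sqrt{2d/\pi}$ for type $1$. For small enough $\alpha$, it follows that
$$\Delta:=\mu_1-\mu_0\ge c_0k^{-1/2}.$$

**The value identifies the root type.** Define $v_0(\beta)=\beta$ and $v_j(\beta)=v_{j-1}(0)+\Delta^{j-1}\mu_\beta$, so that $v_j(1)-v_j(0)=\Delta^j$. Let $e_j$ be the maximum over $\beta$ of the $L^2$ distance between $v_j(\beta)$ and the optimal value at a node of height $j$ and type $\beta$.

Dynamic programming, (E.1) and (E.2) give
$$e_j\le e^{\tau/2}e_{j-1}+Cd^{-1/2},\qquad e_0=0.$$
Thus $e_k\le Ck\,d^{-1/2}=o(k^{-k})$, whereas $\Delta^k\ge k^{-k}$ for large $k$.

To obtain a Lipschitz cost, put
$$g=\tfrac12\,g_0\cdot\min\Big\{d^{-3},\ \min_{j,i}\big|X_{j/k,\,i}-X_{(j-1)/k,\,i}\big|\Big\}.$$
The last factor is $\sqrt2$-Lipschitz and vanishes wherever $g_0$ can jump, so $g$ is $1$-Lipschitz. The functions $2d^3g$ and $g_0$ differ on an event of reference probability at most $k^{3/2}d^{-2}$. Their optimal values therefore differ by $o(k^{-k})$.

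Since $2d^3k^{-11k}=o(k^{-k})$, an estimate of the value of $g$ with error $k^{-11k}$ identifies the root type with probability $1-o(1)$. Each evaluation of $g$ requires at most one leaf type.

**Few children reveal little.** Let $N=\lfloor d^{1/6}\rfloor$. Fix $n\le N$ distinct children of a node, and prescribe their types. Given $w$, the probability $\Lambda(w)$ of this outcome is a product of $n$ factors $\psi$ or $1-\psi$.

Each factor is at least $1/4$, and all its derivatives in $w_i$ are at most $1/4$ in absolute value. Hence $|\partial_i^r\Lambda|\le n^r\Lambda$. In particular, changing $w_i$ by $a$ multiplies $\Lambda$ by at most $e^{n|a|}$.

Expand at $w_i=0$, using a subscript $0$ for values there. Under either law of $w_i$,
$$\mathbb E_{w_i}\Lambda=\Lambda_0+\frac{(\partial_i^2\Lambda)_0}{2d}+O(n^4d^{-2})\,\Lambda_0.$$
The first two terms are common to both laws and sum to at least $\Lambda_0/2$. Replacing the coordinates one at a time shows that the probabilities of the outcome under the two types have ratio $1+O(n^4/d)$.

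Consequently, let $r_0,r_1$ be the conditional probabilities that the $n$-th child has type $1$, given the preceding children, under the two parent types. Then $|r_0-r_1|\le CN^4/d\le1/N$.

**Revealing types on demand.** When the type of an $n$-th distinct child is first requested, draw $U$ uniformly in $[0,1]$.

- If $n<N$ and $U$ does not lie between $r_0$ and $r_1$, return $\mathbf 1_{U<r_0}$, which equals $\mathbf 1_{U<r_1}$.
- Otherwise, request the parent's type $\beta$ and return $\mathbf 1_{U<r_\beta}$.

This is sequential sampling given the parent's type, with the look-up omitted when it cannot affect the answer. By induction on depth, it produces the correct law for every adaptive sequence of requests.

The expected number of distinct requested nodes shrinks by a factor of at least $N/2$ from each level to the one above. A fraction at most $1/N$ comes from the uniform draws, and a fraction at most $1/N$ from parents with $N$ requested children.

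After $Q$ leaf requests, the root has thus been requested with probability at most $Q(2/N)^k$. Until it is requested, the transcript is independent of its type. Identification therefore requires $Q\ge\frac12(N/2)^k\ge k^{c_0k^2}$. ∎

### F. The upper bound in Theorem 2

Apply Appendix A on each period. The optimal value is $\mathbb E[g+\int_0^1H(Z_s)ds]$, where $Z$ is the integrand in the martingale representation of that same variable. Here $Z_t$ is a function of $t$, $X_t$ and the positions at past grid times. Translating the future path shows that $|Z_t|\le\sqrt k$.

For $\nu\ge4$, let $\|f\|_\nu^2=\mathbb E\int_0^1e^{\nu t}|f_t|^2dt$. For adapted $f$, let $\mathcal Kf$ be the martingale integrand of $\int_0^1f_sds$. Itô's formula for $e^{\nu t}(\mathbb E_t\int_t^1f_sds)^2$ gives the standard estimate [17]
$$\|\mathcal Kf\|_\nu\le\nu^{-1/2}\|f\|_\nu.\tag{F.1}$$

Suppose that $f$ depends on the path in the same way as $Z$, and that $|f|\le\sqrt k$. Let $t^+$ be the first grid time after $t$, and put $\Xi(r)=(X_r-X_t)/(r-t)$. By (1), the martingale integrand of $g+\int_0^1f_sds$ at time $t$ is
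$$\mathbb E_t\Big[g\,\Xi(t^+)+\int_t^1f_s\,\Xi(s\wedge t^+)\,ds\Big].$$
Sampling $s$ with density proportional to $(s-t)^{-1/2}$ gives an unbiased estimator with second moment at most $Ckd/(t^+-t)$.

Start with $\hat Z^0=0$. Define $\hat Z^{l+1}$ by averaging $M$ such samples, each with $f_s=H(\hat Z^l_s)$ computed afresh, and projecting onto the ball of radius $\sqrt k$. Let $e_l=\|\hat Z^l-Z\|_\nu$, with the expectation also taken over the sampling.

By (F.1), the bias before projection has norm at most $\nu^{-1/2}e_l$. After projection, the fluctuation at time $t$ contributes a mean square of at most
$$\min\Big\{4k,\ \frac{Ckd}{M(t^+-t)}\Big\}\le Ck\sqrt{\frac d{M(t^+-t)}}.$$
Integrating in time gives
$$e_{l+1}\le\nu^{-1/2}e_l+Ce^{\nu/2}k\,(d/M)^{1/4},\qquad e_0\le e^{\nu/2}\sqrt k.$$

Take $\nu=\log(1/\varepsilon)$ and $M=\lceil\varepsilon^{-C}\rceil$. Then $e_l\le\varepsilon/2$ for some $l=O(\log(1/\varepsilon)/\log\log(1/\varepsilon))$. One further Monte Carlo average gives the value, and the total number of evaluations is $M^{O(l)}$. ∎
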